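# Approximate biased adaptive play can fail on-strategy under GLIE exploration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate biased adaptive play (ABAP) selects equilibria in a team Markov game by responding to $K$ of the $m$ plays recorded at the nearest states. Its original analysis assumes that actions do not move the state, and suggests that strategies greedy in the limit with infinite exploration (GLIE) remove this assumption. We show that they do not. Take any nonincreasing, vanishing $\varepsilon$-greedy schedule that guarantees infinite exploration in all uniformly ergodic games with transition densities. We construct such a game on $[0,1]$, with a state-independent optimal $Q$-function, that defeats ABAP for all fixed $K$ and $m$. With probability 1, the fraction of coordinated plays and the measure of the states at which the players would coordinate both tend to zero along a deterministic sequence of horizons. This sequence contains every large horizon if $\varepsilon_t\ge t^{-1/16}$ eventually. We also prove two converses for $m\ge3K$ and vanishing exploration. The expected fraction of miscoordinated plays tends to zero if the transition densities are uniformly integrable, or if the game is in the class above and exploration decays slowly enough for that game.

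### Categories and Subject Descriptors

I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence

### General Terms

Algorithms, Theory

### Keywords

Team Markov games, on-strategy coordination, exploration, nearest neighbors

## 1. INTRODUCTION

Players who know all the optimal joint actions of a team Markov game must still agree on one. In finite games they can do so without communication by *biased adaptive play* (BAP) [11], a refinement of adaptive play [12] that responds to the latest plays at the current state. For infinite state-spaces, Melo and Ribeiro [6] introduced *approximate* BAP (ABAP), which responds to the plays at the nearest states. They later combined it with approximate $Q$-learning [7].

Theorem 2 of [6] asserts coordination at almost every state in an *off-strategy* model, where the states follow a Harris recurrent chain that ignores the players. In an actual game, play is *on-strategy*: the actions drive the state. Section 6 of [6] argues that GLIE exploration [10] carries the theorem over to this case, as it does in finite games.

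The main contribution of this paper is an example in which the opposite conclusion holds. For each nonincreasing $\varepsilon$-greedy schedule that is GLIE in all uniformly ergodic games with transition densities, we construct a game of that class in which the players eventually coordinate at *almost no* state. Along a sequence of horizons, their average reward tends to the minimum possible value. Yet the same $3\times2$ matrix game is played everywhere, and every joint action is tried infinitely often in every set of positive measure.

We complement the example with an on-strategy convergence theorem, valid when the memory is at least three times the sample size. It shows that the example must depend on the schedule, that its transitions must depend on the actions, and that its densities cannot be uniformly integrable.

The closest negative result is due to Blanchard [3]. He defeats nearest-neighbor classification with inputs that approach a randomly placed, atypically labeled point at a geometric rate, and we borrow this device. For the positive result we adapt the multiscale shielding argument of Preater [9] and Basdevant, Blanc, Curien and Singh [2], developed for independent points that copy the color of their nearest predecessor (see also [1]). The condition we place on occupation measures is close to the ergodic domination of Dasgupta and So [4].

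Our problem differs from these in that the labels and the states generate each other. The errors in [3] come from a discontinuous target function. Here the optimal actions are the same at all states, so the misleading records must be produced by the players. The new ingredient is a transition mechanism that *sorts* their rare exploratory mistakes until these fill an entire memory.

Sections 2 and 3 describe the algorithm and the assumptions. Section 4 states the results, Section 5 constructs the game, and Section 6 discusses their scope. The two main proofs are in the Appendix.

## 2. APPROXIMATE BIASED ADAPTIVE PLAY

### 2.1 Team Markov games

Let $\Gamma=(N,\mathcal X,(\mathcal A_k),\mathsf P,r,\gamma)$ be a team Markov game with $N$ players, compact state-space $\mathcal X\subset\mathbb R^p$, finite joint action-space $\mathcal A=\times_k\mathcal A_k$, transition kernels $\mathsf P^a$, bounded measurable reward $r$ and discount $\gamma<1$. We write $X(t)$ and $A(t)$ for the state and joint action at time $t=1,2,\dots$, and $\mu^{\rm Leb}$ for Lebesgue measure.

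The players know the optimal $Q$-function $Q^*$, and hence the sets
$$D(x)=\arg\max_{a\in\mathcal A}Q^*(x,a).$$
The *virtual game* at $x$ pays 1 on $D(x)$ and 0 elsewhere.

### 2.2 On-strategy play

Fix a norm on $\mathbb R^p$ and integers $1\le K\le m$. The *memory* at a state $x$ consists of the $m$ earlier plays whose states are nearest to $x$, with ties resolved in favor of recent plays. Each player $k$ independently samples $K$ of them, uniformly and without replacement, and computes a *greedy action*:

1. If all sampled plays have the same reduced action $a_{-k}$ and at least one lies in $D(x)$, it takes its component of the latest sampled play in $D(x)$.
2. Otherwise it takes a best response, in the virtual game, to the empirical play of the others in the sample. Ties are broken uniformly at random.

For $t\le m$, its greedy action is its component of any element of $D(x)$.

A *schedule* is a nonincreasing sequence $(\varepsilon_t)$ in $[0,1]$. It is *vanishing* if $\varepsilon_t\to0$. At time $t$ each player independently *explores* with probability $\varepsilon_t$, replacing its greedy action by a uniform one. The next state has law $\mathsf P^{A(t)}(X(t),\cdot)$.

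We measure coordination in two ways. The first is the number of miscoordinated plays,
$$M(T)=\#\{t\le T: A(t)\notin D(X(t))\}.$$
The second is the set $\mathcal C(T)$ of states $x$ at which, given the first $T$ plays, the greedy joint action has positive probability of lying in $D(x)$.

| | $L$ | $R$ |
|---|---|---|
| $L$ | **1** | 0 |
| $R$ | 0 | **1** |
| $W$ | 0 | 0 |

**Figure 1: The reward used at every state of the example. Player 1 chooses the row.**

If the reward is that of Fig. 1, then $Q^*(x,a)=r(a)+\gamma/(1-\gamma)$ whatever the transitions are. Three facts follow from the rules above.

- **(F1)** Action $W$ is never greedy. It is played at time $t$ with probability $\varepsilon_t/3$, independently of the past.
- **(F2)** Given the past, $(L,R)$ is played at time $t$ with probability at least $\varepsilon_t^2/6$.
- **(F3)** If the memory contains only $(L,R)$, the greedy joint action is $(R,L)$, and vice versa.

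## 3. RECURRENCE AND EXPLORATION

### 3.1 Ergodic games

Let $\bar{\mathsf P}=|\mathcal A|^{-1}\sum_a\mathsf P^a$ be the kernel of uniformly random play.

**Definition 1.** *A game* has densities *if $\mathsf P^a(x,\cdot)\ll\mu^{\rm Leb}$ for all $x$ and $a$. It is* ergodic *if it has densities and there are $n_0\ge1$, $\delta_0>0$ and a probability measure $\nu$ such that $\bar{\mathsf P}^{n_0}(x,\cdot)\ge\delta_0\nu$ for all $x$.*

In an ergodic game, any stationary strategy whose joint-action probabilities are bounded away from zero induces a uniformly ergodic chain [8, Theorem 16.0.2]. This chain is Harris recurrent, and its maximal irreducibility measure $\psi$ is that of $\bar{\mathsf P}$ and satisfies $\psi\ll\mu^{\rm Leb}$. It therefore meets all the recurrence requirements of [6].

### 3.2 GLIE schedules

**Definition 2.** *A schedule is* GLIE *if it is vanishing and $\sum_t\varepsilon_t^k=\infty$ for every $k\ge1$.*

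The following lemma justifies the name.

LEMMA 3. *A vanishing schedule is GLIE if and only if, in every ergodic game, for each set $U$ with $\psi(U)>0$, every joint action is played infinitely often in $U$ with probability 1 (w.p.1).*

PROOF. If $\psi(U)>0$, there are $n$ and $\delta>0$ such that $\bar{\mathsf P}^n(x,U)\ge\delta$ for all $x$. Divide time into blocks of $n+1$ steps. Given the earlier blocks, the block ending at $t$ has $X(t)\in U$ and $A(t)=a$ with probability at least $\delta\varepsilon_t^{N(n+1)}/|\mathcal A|$. For a GLIE schedule these bounds have a divergent sum, and the conditional Borel–Cantelli lemma applies.

Conversely, suppose $\sum_t\varepsilon_t^k<\infty$. Use the reward of Fig. 1 and divide $[0,1]$ into intervals numbered $0,\dots,k$. From interval $j$, let $W$ lead to a uniform point of interval $\min(j+1,k)$, and let every other action lead to a uniform point of interval 0. This game is ergodic. By (F1), interval $k$ is visited at time $t>k$ with probability at most $\varepsilon_{t-k}^k$, and hence finitely often. □

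For any schedule, define
$$\mathcal T=\{T:\varepsilon_T\ge T^{-1/16}\}.$$
This set is infinite for a GLIE schedule, since otherwise $\sum_t\varepsilon_t^{17}<\infty$. For a schedule such as $1/\log(t+2)$ it contains all large integers.

## 4. ON-STRATEGY COORDINATION

In a finite game, each visit to a state removes the oldest play from its memory. In ABAP, a play is displaced only by nearer plays. Transitions that depend on the actions can therefore decide which plays are remembered and for how long. Our main result shows how much damage this can do.

THEOREM 4. *Let $(\varepsilon_t)$ be a GLIE schedule or, more generally, a vanishing schedule for which $\mathcal T$ is infinite. There is an ergodic two-player game on $[0,1]$, with the reward of Fig. 1 and $\psi=\mu^{\rm Leb}$, and an initial state, such that for all $1\le K\le m$, w.p.1,*
$$\frac{M(T)}T\to1\qquad\text{and}\qquad\mu^{\rm Leb}(\mathcal C(T))\to0\qquad\text{as }T\to\infty\text{ in }\mathcal T.$$
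*In particular, w.p.1 the states that belong to $\mathcal C(T)$ for all large $T$ form a null set.*

PROOF. See Section 5 and Appendix A. □

For comparison, uniformly random play coordinates one third of the time in this game. The next result identifies three features that such an example needs. It requires no continuity of $Q^*$, and its memory condition follows from the usual condition $m\ge K(N+2)$.

THEOREM 5. *Let $m\ge3K$, let $\Gamma$ have densities, and let the schedule be vanishing. Then $\mathbb E[M(T)]/T\to0$ from every initial state in each of the following cases.*

*(a) The densities are uniformly integrable, that is, $\sup_{x,a}\mathsf P^a(x,U)\to0$ as $\mu^{\rm Leb}(U)\to0$.*

*(b) The game is ergodic and $\varepsilon_t\ge\varepsilon_t^*$ for all large $t$, where $(\varepsilon_t^*)$ is a vanishing schedule determined by $\Gamma$, $K$, $m$ and the norm.*

*(c) The game is ergodic and $\mathsf P^a$ does not depend on $a$.*

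PROOF. See Appendix B. □

## 5. THE EXAMPLE

Fix a schedule as in Theorem 4 and put
$$\alpha_T=\varepsilon_{\lceil\sqrt T\rceil},\qquad\rho_T=\lfloor\log_2(1/\alpha_T)\rfloor,\qquad d_T=1+\lfloor\rho_T^{1/3}\rfloor.$$
Since $d_T\to\infty$, we can choose lengths $s_1,s_2,\dots$, each the reciprocal of an integer, such that
$$s_{j+1}\le s_j/10\quad\text{for all }j,\qquad s_{d_T}\le T^{-4}\quad\text{for all }T.\tag{1}$$

We first describe the transitions as a program. Time is divided into *epochs*. An epoch begins with one *root step* and continues with *rounds* of levels $\ell=1,2,\dots$. It ends as soon as $W$ has been played on four consecutive steps within it, and a new epoch then begins.

A round of level $\ell$ divides $[0,1]$ into intervals of length $s_\ell$ and picks one uniformly at random, its *slot*. Let $z$ be the midpoint of the left half of the slot. The round performs two phases in this half.

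- **Sorting.** Set a pointer $q$ to $z$. At step $i=1,2,\dots$ of the phase, put $s=s_{\ell+2^\ell+i}$ and place the state in $(q+0.9s,\ q+s)$. If the play is $(L,R)$, call it *kept* and move the pointer to $q+s$. Otherwise leave the pointer where it is. Stop when $\ell$ plays have been kept.
- **Replay.** At step $j=1,\dots,2^\ell$ of the phase, put $s=s_{\ell+j}$ and place the state in $(z-s,\ z-0.9s)$.

The round then performs the same two phases in the right half, with all positions reflected in the midpoint of the slot.

LEMMA 6. *Suppose that a round has level $\ell\ge m$ and that its slot contains no earlier state. Then the greedy joint action is $(R,L)$ at each of its replay steps.*

PROOF. By symmetry, consider the left half. Take a sorting play that is not kept, made with pointer $q$ and length $s$. It lies to the right of $q+0.9s$. Earlier kept plays lie to the left of $q$, and by (1) all later sorting plays lie to the left of $q+s/9$. Hence the kept plays are the $\ell$ leftmost sorting plays.

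All sorting states lie in $(z,\ z+s_{\ell+2^\ell}/9)$. A replay state with length $s$ is therefore to their left and within $10s/9$ of each of them. Its distance from earlier replay states exceeds $8s$. Its distance from the complement of the half-slot is at least $s_\ell/4-s\ge3s/2$. Its memory thus consists of the $m$ leftmost sorting plays, and (F3) applies. □

It remains to turn the program into a Markov game on $[0,1]$. A *configuration* $\sigma$ records the joint actions played so far in the epoch and the current slot. There are countably many reachable configurations. Each one other than the root prescribes an open interval $I_\sigma$ for the state.

Enumerate the non-root configurations and choose pairwise disjoint, compact, nowhere dense sets $F_\sigma\subset I_\sigma$ of positive measure, with total measure at most $1/2$. This is possible by induction. Removing finitely many such sets from $I_\sigma$ leaves a nonempty open set, which contains Cantor sets of arbitrarily small positive measure. Let $F_{\rm root}$ be the rest of $[0,1]$.

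For $x\in F_\sigma$, define $\mathsf P^a(x,\cdot)$ by running the program for one step, obtaining a configuration $\sigma'$, and drawing a uniform point of $F_{\sigma'}$. The initial state is any point of $F_{\rm root}$.

This game has densities. From any configuration, repeated $W$ reaches the root within four steps. From the root one can return in exactly $n$ steps for every $n\ge4$. Therefore
$$\bar{\mathsf P}^{8}(x,\cdot)\ge3^{-8}\,\mathrm{Unif}(F_{\rm root})\quad\text{for all }x,$$
and the game is ergodic. Every $F_\sigma$ is reachable, so we may take $\psi=\mu^{\rm Leb}$.

## 6. DISCUSSION

We close with some remarks on the mechanism and on the limits of the results.

**Nearest and latest plays:** The proof in [6] treats ABAP as BAP once the memory lies in a region where the virtual game is constant. Lemma 6 shows that this identification can fail, since arbitrarily many new plays may occur without any of them entering the memory. Our proof of Theorem 5 does not use it.

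**Other greedy rules:** Theorem 4 uses the algorithm only through (F1)–(F3). It therefore holds for every greedy rule that never selects $W$ and best-responds to a unanimous miscoordinated memory. Reweighting the $m$ plays or changing the tie-breaking does not help.

**Regularity of the transitions:** Our kernels are discontinuous in the state, which [6] allows. Some irregularity is necessary. If a game has densities and $x\mapsto\mathsf P^a(x,\cdot)$ is continuous in total variation, then its densities form a compact subset of $L^1$, and Theorem 5(a) applies.

**Remaining questions:** Theorem 4 does not cover state-dependent exploration or growing memory. Nor does it cover schedules that are eventually below $t^{-1/16}$, which by Lemma 3 fail to explore some ergodic game. Theorem 5 controls the expected frequency of miscoordination, and gives neither a rate nor convergence at individual states.

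## 7. REFERENCES

[1] D. Aldous. Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Annals of Probability*, 46, 2018.

[2] A.-L. Basdevant, G. Blanc, N. Curien, and A. Singh. Fractal properties of the frontier in Poissonian coloring. arXiv:2302.07254, 2023.

[3] M. Blanchard. Universal online learning: An optimistically universal learning rule. In *Proc. 35th Conf. Learning Theory*, 2022. arXiv:2201.05947.

[4] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. In *Adv. Neural Information Proc. Systems 37*, 2024. arXiv:2410.23644.

[5] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

[6] F. Melo and M. I. Ribeiro. Emerging coordination in infinite team Markov games. In *Proc. 7th Int. Conf. Autonomous Agents and Multiagent Systems*, pp. 355–362, 2008.

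[7] F. Melo and M. I. Ribeiro. Coordinated learning in multiagent MDPs with infinite state-space. *Autonomous Agents and Multi-Agent Systems*, 21(3):321–367, 2010.

[8] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, 1993.

[9] J. Preater. A species of voter model driven by immigration. *Statistics & Probability Letters*, 79, 2009.

[10] S. Singh, T. Jaakkola, M. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38(3), 2000.

[11] X. Wang and T. Sandholm. Reinforcement learning to play an optimal Nash equilibrium in team Markov games. In *Adv. Neural Information Proc. Systems 15*, 2003.

[12] H. Young. The evolution of conventions. *Econometrica*, 61(1):57–84, 1993.

## APPENDIX

We use two standard inequalities [5]. A martingale with $n$ increments bounded by $c$ deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2nc^2))$ (Azuma). The same bound holds for a function of $n$ independent variables that changes by at most $c$ when one variable changes (McDiarmid).

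## A. PROOF OF THEOREM 4

All asymptotic statements below hold w.p.1 as $T\to\infty$ in $\mathcal T$. Sums over $t$ run up to $T$, and we drop the subscript $T$ from $\alpha$, $\rho$ and $d$. Note that $\alpha\to0$, $\alpha\ge T^{-1/16}$, $2^\rho\le1/\alpha$ and $d^2=o(\rho)$.

Let $\mathcal F_t$ be the past up to and including $X(t)$. If the variables $\zeta_t\in[0,1]$ are $\mathcal F_{t+4}$-measurable, and possibly depend on $T$, then
$$\sum_t\zeta_t=\sum_t\mathbb E[\zeta_t\mid\mathcal F_t]+O(T^{2/3}).\tag{2}$$
This follows from Azuma's inequality on each residue class modulo 4 and the Borel–Cantelli lemma. For variables bounded by $\varepsilon_T^{-3}\le T^{3/16}$, rescaling gives the same formula with error $o(T)$.

Let $Z$ be the number of epochs begun by time $T$. Let $\kappa_t$ indicate that play $t$ is kept, and let $\chi_t$ indicate that $W$ is played at all of the times $t,\dots,t+3$. By (F1),
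$$\varepsilon_{t+3}^4/81\le\mathbb E[\chi_t\mid\mathcal F_t]\le\varepsilon_t^4.$$
Every finished epoch ends with four $W$'s. Conversely, if $\chi_t=1$, some epoch ends at one of the times $t,\dots,t+3$. Hence $\frac14\sum_{t\le T-3}\chi_t\le Z\le1+\sum_t\chi_t$. By (2), for some $c>0$,
$$cT^{3/4}\le Z=O(T\alpha^4).\tag{3}$$

We first show that sorting takes little time.

LEMMA 7. *There are $o(T)$ sorting steps up to time $T$.*

PROOF. By (F2) and (2), their number is at most
$$6\sum_t\varepsilon_t^{-2}\,\mathbb E[\kappa_t\mid\mathcal F_t]=6\sum_t\varepsilon_t^{-2}\kappa_t+o(T).$$
An epoch needs at least $2^\ell$ steps to reach level $\ell$, and it keeps at most $\ell(\ell+1)$ plays up to the end of that level. Its first $h$ steps therefore contain at most $Ch^{1/4}$ kept plays, for an absolute constant $C$.

For an epoch finished by time $T$, let $\tau$ be the time of the first of its four final $W$'s. For an unfinished epoch, let $\tau=T$. Let $h$ count the steps of the epoch up to $\tau$. Its contribution to $\sum_t\varepsilon_t^{-2}\kappa_t$ is at most
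$$C\varepsilon_\tau^{-2}h^{1/4}=C(\varepsilon_\tau h)^{1/4}(\varepsilon_\tau^{-3})^{3/4}\le C(\varepsilon_\tau h+\varepsilon_\tau^{-3}).$$
By monotonicity, the terms $\varepsilon_\tau h$ sum to at most $\sum_t\varepsilon_t=o(T)$. The terms $\varepsilon_\tau^{-3}$ sum to at most
$$\varepsilon_T^{-3}+\sum_t\varepsilon_t^{-3}\chi_t\le\sum_t\varepsilon_t+o(T)=o(T).\qquad\square$$

Next, most epochs contain many rounds.

LEMMA 8. *The number $n$ of rounds begun by time $T$ satisfies $n\ge(1-o(1))\rho Z$.*

PROOF. Let $\theta_t$ indicate that step $t$ is a root step or has level at most $\rho$. By (2), the number of epochs that end by time $T$ without completing level $\rho$ is at most
$$\sum_t\theta_t\chi_t\le\alpha^2\sum_t\theta_t\varepsilon_t^2+O(T^{2/3}).$$
Root and replay steps contribute at most $2^{\rho+2}Z$ to the last sum. By (F2) and (2), sorting steps contribute at most
$$6\sum_t\theta_t\kappa_t+O(T^{2/3})\le6\rho(\rho+1)Z+O(T^{2/3}).$$
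The number of such epochs is thus $O(\alpha Z)+O(T^{2/3})$, which is $o(Z)$ by (3). □

Call a round *fine* if its level is at least $d$, and *coarse* otherwise. Generate the slot of the $i$th round overall as the one containing $U_i$, where $U_1,U_2,\dots$ are independent and uniform on $[0,1]$.

Each $U_i$ is independent of everything preceding its round. The probability that some round begun by time $T$ has $U_i$ within $3T^{-4}$ of an earlier state is therefore at most $6T^{-2}$. By Borel–Cantelli, this does not occur for large $T$. By (1), every fine round then finds its slot empty, and
$$|U_i-U_j|>2T^{-4}\quad\text{for distinct fine rounds }i,j.\tag{4}$$
Since $d\ge m$ eventually, Lemma 6 applies to every fine round.

**The frequency of miscoordination.** By (3), root steps and replay steps of coarse rounds number at most
$$2^{d+1}Z=O(Z/\alpha)=O(T\alpha^3)=o(T).$$
Sorting steps number $o(T)$ by Lemma 7, and steps with exploration number $o(T)$ by (2). At every other step the play is $(R,L)$. Hence $M(T)/T\to1$.

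**The set of coordinated states.** Call a round *good* if it is fine, is completed by time $T$, and has no exploration in the first $m$ steps of either replay phase. The $m$ leftmost and the $m$ rightmost plays of a good round are all $(R,L)$.

At most $dZ$ rounds are coarse and at most $Z$ are incomplete. By (2), at most $4m\alpha n+O(T^{2/3})$ rounds violate the condition on exploration. By Lemma 8 and (3), all but $o(n)$ rounds are good.

The states of a fine round lie in one interval of length $T^{-4}$. In each of the four phases of a coarse round, the states from the $d$th onward lie in one interval of length $s_d\le T^{-4}$. Thus $4d^2Z=o(n)$ intervals of length $T^{-4}$ cover the states of all coarse rounds. There are also $Z=o(n)$ root states. Altogether, $o(n)$ such intervals cover every state not belonging to a good round, together with the points $U_i$ of the rounds that are not good. Call these intervals *exceptional*.

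Fix an integer $\lambda\ge1$ and divide $[0,1]$ into $J=\lfloor n/\lambda\rfloor$ equal bins. Along deterministic $n\to\infty$, the fraction of bins containing none of $U_1,\dots,U_n$ tends to $e^{-\lambda}$ w.p.1, by McDiarmid's inequality and Borel–Cantelli. The same therefore holds for our random $n$. Discard the following:

- the empty bins;
- every bin that meets an exceptional interval, and the two bins on either side of it;
- all points within $T^{-4}$ of some $(U_i+U_j)/2$ with $i,j\le n$, including $i=j$.

The discarded set has measure at most $e^{-\lambda}+o(1)$.

Take a remaining point $x$, and let $i$ be the good round for which $|x-U_i|$ is least. Then $|x-U_i|\le1/J$, whereas every state not belonging to a good round is at distance at least $2/J$ from $x$. For another good round $j$, the difference $|x-U_j|-|x-U_i|$ equals either $|U_i-U_j|$ or $|2x-U_i-U_j|$. By (4) and the choice of $x$, it exceeds $2T^{-4}$.

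Every play of round $i$ is therefore nearer to $x$ than every other play. Since $x$ is outside the slot of that round, its memory consists of the $m$ leftmost or the $m$ rightmost plays of the round. By (F3), $x\notin\mathcal C(T)$.

Thus $\limsup\mu^{\rm Leb}(\mathcal C(T))\le e^{-\lambda}$ for every $\lambda$. The last assertion of the theorem follows from Fatou's lemma. □

## B. PROOF OF THEOREM 5

We first study independent uniform states in a cube, allowing arbitrary interference from outside. We then couple on-strategy play with many small cubes of this kind.

A *mark* specifies, for each player, a $K$-subset of the chronologically ordered memory and an ordering of its actions for breaking ties. The random choices of the greedy rule amount to drawing a uniform mark from a finite set. The next lemma is a form of the sampling argument of [11, 12].

LEMMA 9. *Let $m\ge3K$, fix a nonempty optimal set $D$, and let the memory be the last $m$ plays. There is a finite sequence $w$ of marks that takes every initial memory to $m$ copies of some element of $D$.*

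PROOF. A memory of $m$ copies of an element of $D$ is preserved by every mark. It suffices to find a sequence for each initial memory. We can then treat the finitely many initial memories in turn, each time appending a sequence for the memory reached so far.

For $K$ steps, let all players sample the original last $K$ plays, with fixed orderings. This gives a new block of $K$ copies of some $a$. If $a\notin D$, we continue for $K$ more steps in one of two ways.

- If some player $k$ can move $a$ into $D$ by a unilateral change, let $k$ sample the new block while the others sample the original block as before. Both blocks remain available because $m\ge3K$.
- Otherwise, let everyone sample the new block. All actions are then tied, and suitable orderings produce a chosen element of $D$.

In every case the last $K$ plays are now copies of one element of $D$. Repeatedly sampling the last $K$ plays fills the memory with it. □

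Fix an axis-parallel cube $B$ and a number $\varepsilon_0\ge0$. An *item* consists of a position in $B$, a mark, and numbers $\xi_1,\dots,\xi_N\in(0,1)$. In a *random list* of items, all these components are independent and uniform. An item is *noisy* if $\min_k\xi_k\le\varepsilon_0$. It is *inner* if at least $m$ earlier items are strictly nearer to it than the complement of $B$ is.

A *run* for $D$ assigns a joint action to each item. Every inner item that is not noisy must receive the greedy joint action determined by $D$, its mark and its $m$ nearest earlier items. All other items may receive any action.

Let $\Phi_i$ be the largest number of actions outside $D$ among the first $i$ items, over all nonempty $D$ and all runs. Then $\Phi_i\le\Phi_{i+1}\le\Phi_i+1$. The restriction of a run to a subcube is a run for that subcube. For a random list, the law of $(\Phi_i)$ does not depend on $B$.

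LEMMA 10. *If $\varepsilon_0=0$, a random list satisfies $\mathbb E[\Phi_n]=o(n)$.*

PROOF. It suffices to treat one $D$. Say that a cube *locks* if, for all large $i$, the $m$ items nearest to its center among the first $i$ are nearer to it than the complement is and, in each run, carry a common element of $D$. The probability $\pi$ of locking is the same for all cubes. We first show that $\pi>0$, adapting the shielding argument of [2, Lemma 2.1].

Take $B=[-4,4]^p$. Write $|\cdot|$ for the maximum norm, and choose $\Lambda\ge1$ such that $\|u\|\le\|v\|$ implies $|u|\le\Lambda|v|$. Distances below are in the maximum norm. We will use the following observation.

$(*)$ *If an item in $[-7/2,7/2]^p$ has $m$ earlier items within distance $\delta$, and $\Lambda\delta<1/2$, then it is inner and its memory lies within distance $\Lambda\delta$.*

We split the list into a finite *seed*, specified below, and the remaining *tail*. Divide $[-1,1]^p$ into $\lceil(2^j/j^2)^{1/p}\rceil^p$ equal cubes, the *$j$-cells*. Their side $\delta_j$ satisfies $\delta_j^p\asymp j^22^{-j}$. Group the tail indices into blocks
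$$I_{j_0}=\{1,\dots,2^{j_0}\},\qquad I_j=\{2^{j-1}+1,\dots,2^j\}\quad(j>j_0).$$
Consider two conditions on the tail.

1. For each $j>j_0$, every $j$-cell contains at least $m$ items of $I_{j-1}$.
2. For each $j\ge j_0$, there is no increasing sequence of $j^3$ indices in $I_j$ whose consecutive positions are within $\Lambda\delta_j$.

Splitting $I_{j-1}$ into $m$ nearly equal parts shows that, for large $j$, condition 1 fails at $j$ with probability at most $C2^je^{-cj^2}$. Condition 2 fails at $j$ with probability at most
$$\frac{(2^j)^{j^3}}{(j^3)!}\,(Cj^22^{-j})^{j^3-1}\le2^j(Ce/j)^{j^3}.$$
The constants do not depend on $j_0$, and both bounds are summable. Choose $j_0$ so that both conditions hold with probability at least $1/2$ and
$$\sum_{j\ge j_0}j^3\Lambda\delta_j<1/2.\tag{5}$$

To construct the seed, take a path that runs straight from $(-3,0,\dots,0)$ to $(-1,0,\dots,0)$, and then stays in $[-1,1]^p$ and enters the interior of every $j_0$-cell. Place points in order along it, so closely that:

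- the first $m+|w|$ points lie outside $[-2,2]^p$;
- every point after the $m$th is at distance less than $1/(2\Lambda)$ from its $m$ predecessors;
- the interior of every $j_0$-cell receives at least $m$ points.

Give items $m+1,\dots,m+|w|$ the marks $w$ of Lemma 9. By $(*)$, all items after the $m$th are inner. On the straight part, their memory consists of their $m$ predecessors. In any run, therefore, the memory becomes $m$ copies of some $a^*\in D$ before the path enters $[-2,2]^p$, and the rest of the straight part carries $a^*$. Later seed items have their memories in $[-2,2]^p$, so they too carry $a^*$.

These properties survive small perturbations of the positions. Such a seed thus has positive probability, and it is independent of the tail.

Assume that the seed occurs and that conditions 1 and 2 hold. Suppose some tail item in $[-1/2,1/2]^p$ does not carry $a^*$. Any item of $I_j$ in $[-1,1]^p$ has $m$ earlier items in its $j$-cell. If it does not carry $a^*$, then by $(*)$ neither does some earlier item within $\Lambda\delta_j$. That item lies in $[-2,2]^p$, so it belongs to the tail.

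Iterating gives a chain with decreasing indices, which can stop only on leaving $[-1,1]^p$. By condition 2 it contains fewer than $j^3$ items of each $I_j$. By (5) it moves less than $1/2$ in total, a contradiction. All items in $[-1/2,1/2]^p$ therefore carry $a^*$, and by condition 1 the cube locks. Hence $\pi>0$.

Now fix an interior point $x$ of $B$ and a sequence of subcubes centered at $x$ and shrinking to it. The items in each subcube form a random list, so infinitely many of the subcubes lock with probability at least $\pi$. Up to a null set, this event is unaffected by deleting finitely many items. By Kolmogorov's zero–one law it has probability 1.

Consequently, w.p.1 for all large $i$, an $i$th item placed at $x$ would receive an action in $D$ in every run, whatever its mark. By Fubini's theorem and dominated convergence, the probability that the actual $i$th item receives an action outside $D$ in some run tends to zero. Summing over $i\le n$ proves the lemma. □

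The next lemma allows noise and bounds all list lengths at once. This matters because, on-strategy, the number of visits to a cube depends on the plays made there.

LEMMA 11. *For every $\eta>0$ there is $\varepsilon_0>0$ such that $G=\sup_{i\ge0}(\Phi_i-\eta i)$ has finite mean.*

PROOF. One of the first $2n$ items is noisy with probability at most $2nN\varepsilon_0$. By Lemma 10 we may choose $n$, and then $\varepsilon_0>0$, so that $\mathbb E[\Phi_{2n}]+\sqrt n\le\eta n/2$.

Given $i$, divide $B$ into $J=\lceil(i/n)^{1/p}\rceil^p$ equal subcubes $B'$. Let $n_{B'}$ count the first $i$ items that fall in $B'$. Restricting runs gives
$$\Phi_i\le F:=\sum_{B'}\Big[\Phi^{B'}_{\min(n_{B'},2n)}+(n_{B'}-2n)^+\Big].$$
Each $n_{B'}$ is binomial with mean at most $n$, so $\mathbb E(n_{B'}-2n)^+\le\sqrt n$. Therefore $\mathbb E[F]\le J\eta n/2=(1+o(1))\eta i/2$.

Changing one item changes $F$ by at most $4n+2$. McDiarmid's inequality gives $\mathbb P[\Phi_i>\eta i]\le2e^{-ci}$ for some $c>0$ and all large $i$. Thus $\mathbb E[G]\le\sum_i i\,\mathbb P[\Phi_i>\eta i]<\infty$. □

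We return to the game and write $\mu_T(f)=T^{-1}\sum_{t\le T}\mathbb E f(X(t))$. Call a family $\mathcal S$ of schedules *diffuse* if for every $\beta>0$ there are $\delta>0$ and $T_1$ such that $\mu_T(f)\le\beta$ for all $T\ge T_1$, all schedules in $\mathcal S$, all initial states, and all measurable $f:\mathcal X\to[0,1]$ with $\int f\,d\mu^{\rm Leb}\le\delta$.

LEMMA 12. *Let $\Gamma$ have densities, let $\eta$ and $\varepsilon_0$ be as in Lemma 11, and let $\mathcal S$ be diffuse. There is $T_0$ such that $\mathbb E[M(T)]\le4\eta T$ for all $T\ge T_0$, all initial states, and all schedules in $\mathcal S$ with $\varepsilon_{\lceil\sqrt T\rceil}\le\varepsilon_0$.*

PROOF. After scaling and translation, assume $\mathcal X\subset[0,1)^p$. Put $g=1+\mathbb E[G]$ and divide $[0,1)^p$ into $J=\lceil(\eta T/g)^{1/p}\rceil^p$ equal cubes. For each cube $B$, let $D_B$ be a value of $D(\cdot)$ that occupies the largest measure in $B\cap\mathcal X$.

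Let $\Delta_T(x)$ be the maximum over $a$ of the total variation distance between $\mathsf P^a(x,\cdot)$ and the measure obtained by averaging its density over each cube. Such averages of an integrable function converge to it in $L^1$. Hence $\Delta_T\to0$ pointwise, and $\int\Delta_T\,d\mu^{\rm Leb}\to0$. For the same reason, the set of states $x$ at which $D(x)$ differs from the value $D_B$ of their cube has measure tending to zero.

Give each cube an independent random list. Generate each step as follows.

1. Draw the cube containing the new state.
2. Take the first unused item of that cube's list.
3. Draw the state from its conditional law in the cube, maximally coupled with the position of the item.
4. Use the mark of the item, and let player $k$ explore when $\xi_k\le\varepsilon_t$.

Unused items are independent of the past, so this process has the law of ABAP. Given the past, the state at time $t\ge2$ differs from the position of its item with probability at most $\Delta_T(X(t-1))$.

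Call a visit to $B$ at time $t$ *irregular* if $t=1$, if this coupling fails, if $D(X(t))\ne D_B$, or if $\varepsilon_t>\varepsilon_0$. Let $I$ count the irregular visits up to time $T$. Diffuseness gives $\mathbb E[I]=o(T)$, uniformly over the schedules and initial states in the statement.

Let $n_B$ count the visits to $B$. If none is irregular, the plays in $B$ form a run for $D_B$. At most $\eta n_B+G_B$ of them are then miscoordinated, where $G_B$ is the variable of Lemma 11 for the list of $B$. For any $h>0$ it follows that
$$M(T)\le\eta T+\sum_BG_B+hI+\sum_B(n_B-h)^+.\tag{6}$$
The second term has mean at most $Jg=(1+o(1))\eta T$.

To bound the last term, take jointly measurable transition densities $f^a(x,y)$. Call a step *heavy* if it is the first step or if the density of the transition leading to it exceeds $H$. The expected number of heavy steps is at most $1+T\mu_T(u_H)$, where
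$$u_H(x)=\max_a\mathsf P^a\big(x,\{y:f^a(x,y)>H\}\big).$$
Since $u_H\downarrow0$ as $H\to\infty$, diffuseness lets us fix $H$ so that this expectation is at most $\eta T/2$ for large $T$.

At each step, a non-heavy visit to $B$ has conditional probability at most $H/J$. For large $T$, the number $n'_B$ of such visits is stochastically dominated by a binomial variable with mean at most $b=Hg/\eta$. Thus $\mathbb E(n'_B-h)^+\le(b+b^2)/h$, and
$$\mathbb E\sum_B(n_B-h)^+\le\eta T/2+J(b+b^2)/h.$$
Since $J=O(T)$, a large fixed $h$ makes this at most $\eta T$. Now (6) gives $\mathbb E[M(T)]\le(3\eta+o(1))T$, uniformly. □

It remains to verify diffuseness in the three cases of the theorem.

**Case (a).** If $\int f\,d\mu^{\rm Leb}\le\delta$, the set $\{f>\sqrt\delta\}$ has measure at most $\sqrt\delta$, and
$$\mu_T(f)\le1/T+\sqrt\delta+\sup_{x,a}\mathsf P^a\big(x,\{f>\sqrt\delta\}\big).$$
The family of all schedules is therefore diffuse, and Lemma 12 applies for every $\eta$.

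**Case (b).** Let $\mathcal S_j$ be the family of schedules bounded below by $1/j$. In a block of $n_0$ steps, all players explore throughout with probability at least $j^{-Nn_0}$. Given the past, the state after the block therefore has law at least $\omega\nu$, where $\omega=\delta_0j^{-Nn_0}$. Splitting off this component, each block *regenerates* with conditional probability $\omega$, and the state then has law $\nu$.

Consider the $k$ blocks preceding a time $t>kn_0$. Since $\mathsf P^a\le|\mathcal A|\bar{\mathsf P}$, a union bound over the regenerating block gives
$$\mathbb Ef(X(t))\le(1-\omega)^k+\sum_{i<k}|\mathcal A|^{in_0}\int f\,d(\nu\bar{\mathsf P}^{in_0}).$$
The measures on the right are finite and absolutely continuous, and they depend on neither the schedule nor the initial state. Choosing $k$ and then $\delta$ shows that $\mathcal S_j$ is diffuse.

Choose $T_1<T_2<\cdots$ so that $T_j$ exceeds the thresholds of Lemma 12 for $\mathcal S_j$ and $\eta=1,1/2,\dots,1/j$. Set $\varepsilon^*_T=1/j$ for $T_j\le T<T_{j+1}$, and $\varepsilon_T^*=1$ for $T<T_1$.

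Take a vanishing schedule that eventually dominates $(\varepsilon^*_t)$, and fix $\eta=1/i$. For large $T$ we have $T_j\le T<T_{j+1}$ with $j\ge i$, and the schedule agrees up to time $T$ with a member of $\mathcal S_j$. Also $\varepsilon_{\lceil\sqrt T\rceil}\le\varepsilon_0$ for large $T$, because $\varepsilon_0$ does not depend on $j$. Lemma 12 gives $\mathbb E[M(T)]\le4T/i$, and $i$ is arbitrary.

**Case (c).** The measures $\mu_T$ do not depend on the schedule. Since $\mathcal S_1$ is diffuse by case (b), so is the family of all schedules, and Lemma 12 again applies for every $\eta$. □
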